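# The value of dual decomposition under Gaussian potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxations of MAP inference are routinely compared on Markov random fields with independent Gaussian potentials. The comparisons show how quickly a bound converges, but not how good its limit is. In this paper we compute that limit as the number of labels grows. For dual decomposition, with or without entropic smoothing, it is governed by a concave program over the forest polytopes of the slaves. On a large grid, tree slaves overestimate the MAP value by a factor $\sqrt2$ and face slaves by $\sqrt{3/2}$. For the best fixed decomposition into slaves of treewidth below $r$, the factor is $1+\frac1{4r}+O(r^{-2})$. For level $r$ of the Sherali–Adams hierarchy it is $1+\frac1{8r}+O(r^{-3/2})$, with or without sum-of-squares constraints. On complete graphs we determine every level exactly.

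## 1. Introduction

Dual decomposition bounds the MAP value of a Markov random field (MRF) by splitting it into tractable slaves. Jojic, Gould & Koller (2010) accelerated the computation of this bound by smoothing the slaves. Their synthetic benchmark is a $30\times30$ grid with Gaussian pairwise potentials. Its slaves are the faces of the grid. A shared potential is divided equally between its two faces, and faces must agree only on single variables.

This relaxation lies between the usual tree relaxation and the one in which faces also agree on edges. The experiments show several algorithms approaching its optimum. We ask what that optimum is, how far it lies from the MAP value, and how much a different choice of slaves could gain.

We answer these questions in the limit of many labels. After normalization, the MAP value of the $30\times30$ grid tends to $1251.4$, the tree bound to $1740$, and the face bound to $1513.8$. Table 1 gives our results for large grids.

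| Relaxation | Ratio to the MAP value |
|---|---|
| Tree slaves, or the basic semidefinite relaxation | $\sqrt2$ |
| Faces agreeing on variables | $\sqrt{3/2}$ |
| Faces agreeing on edges | $\sqrt{4/3}$ |
| $a\times a$ windows agreeing on variables | $\sqrt{1+1/a}$ |
| Best fixed decomposition with treewidth below $r$ | $1+\frac1{4r}+O(r^{-2})$ |
| Sherali–Adams level $r$, with or without sums of squares | $1+\frac1{8r}+O(r^{-3/2})$ |

*Table 1.* Integrality gaps on the grid. The number of labels tends to infinity first, then the grid size.

The last two rows both use tables on $r$ variables, yet their errors differ by a factor of two. High-scoring labelings are so scarce that roughly half of the labels along a cut determine the rest. The hierarchy exploits this, and is as tight as strips of width nearly $2r$.

We also find that the smoothed problem freezes. Below an explicit positive temperature, its marginals are already asymptotically optimal for the unsmoothed relaxation.

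## 2. Related Work

Dual decomposition and its smoothing were developed for MRFs by Komodakis et al. (2007) and Johnson et al. (2007). Jojic et al. (2010), Savchynskyy et al. (2011) and Lee et al. (2020) study convergence rates. Sontag et al. (2008) and Lev-Ran et al. (2026) tighten relaxations by adding clusters and measure the gain empirically. Our subject is the optimal value on random instances.

On planar graphs, errors of order $1/r$ follow from the strips of Baker (1994). Magen & Moharrami (2009) obtained guarantees of this kind for the Sherali–Adams hierarchy. We give matching upper and lower bounds for random potentials, including the leading constant, which strips do not attain.

The unrelaxed problem is the nonhierarchical random energy model of Bolthausen & Kistler (2006), and its limiting value is due to them. Safe extensions and closures come from Shelah & Spencer (1988). Our Proposition 4.2 is a weighted, partite form of a theorem of Spencer (1990). Related density conditions appear in Johansson et al. (2008) and Li et al. (2017). Our upper bounds draw on the graph-cover view of relaxations (Ruozzi & Tatikonda, 2013).

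Our lower bounds for hierarchies are closest to those of Bhaskara et al. (2012) and Jones et al. (2023) for densest subgraphs, and of Barak et al. (2015) and Kothari et al. (2017) for constraint satisfaction. We borrow extension counting from the former line of work and local orthogonalization from the latter. Repairing a nearly feasible solution by mixing follows Raghavendra & Steurer (2009). Those works treat other ensembles and do not identify the value of each level. To our knowledge, none of the limits of relaxations below was previously known.

## 3. Background

### 3.1. Gaussian potentials

Let $G=(V,E)$ be a fixed simple graph, and let each variable take one of $k$ labels. Each edge has a $k\times k$ table $g_e$, and all entries are independent standard Gaussians. Another common variance only rescales the results. Put

$$\mathrm{MAP}=\max_z\sum_{e}g_e(z_e),\qquad \beta=\sqrt{2\ln k}.$$

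Limits and $o(1)$ terms refer to $k\to\infty$ and hold in probability. We write $E[S]$ for the edges inside $S$, and $y(F)=\sum_{e\in F}y_e$. The *gap* of a relaxation is its value divided by MAP.

### 3.2. Lagrangian relaxation

A *decomposition* consists of connected subgraphs $(V_c,E_c)$ and weights $w_{ce}>0$ for $e\in E_c$, with $\sum_c w_{ce}=1$ for every edge. It is fixed independently of $k$ and the potentials. Slave $c$ has potential $\phi_c=\sum_e w_{ce}g_e$. The smoothed master objective of Jojic et al. is

$$m_\mu(\nu)=\sum_c\mu\ln\Big(k^{-|V_c|}\sum_{z}\exp\frac{\phi_c(z)+\sum_{i\in V_c}\nu^c_{i,z_i}}{\mu}\Big).$$

It is minimized subject to $\sum_c\nu^c_{i,a}=0$. At $\mu=0$, each summand is replaced by a maximum. By convex duality, the optimal value is

$$m_\mu^\star=\max_q\sum_c\big[\mathbb E_{q_c}\phi_c-\mu\,\mathrm{KL}(q_c\,\|\,\text{uniform})\big].\tag{P}$$

Here the $q_c$ are distributions on slave labelings whose single-variable marginals agree.

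### 3.3. Stronger relaxations

Let $\mathcal S$ be a family of vertex sets that contains the edges and is closed under taking subsets. The relaxation $\mathrm{LP}(\mathcal S)$ maximizes $\sum_e\mathbb E_{q_e}g_e$ over distributions $(q_S)_{S\in\mathcal S}$ that are consistent under marginalization.

Taking all sets of at most $r$ vertices gives the Sherali–Adams relaxation $\mathrm{SA}_r$. We obtain $\mathrm{SDP}_r$ by adding the sum-of-squares constraints

$$\sum_{|S|,|S'|\le r/2}\mathbb E_{q_{S\cup S'}}f_Sf_{S'}\ge0$$

for all functions $f_S$ of the labels on $S$. Thus $\mathrm{MAP}\le\mathrm{SDP}_r\le\mathrm{SA}_r$.

## 4. Counting rare entries

This section develops two kinds of tools. Section 4.1 limits how many large entries a labeling can use. Section 4.2 builds feasible points supported mostly on large entries. All propositions are proved in Appendix A.

### 4.1. Upper bounds

The *label graph* $\hat G$ has vertex set $V\times[k]$ and one edge for each table entry. The *rarity* of an entry $g$ is

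$$Y=\max(g,0)^2/\beta^2.$$

Thus $g\le\beta\sqrt Y$, and about a fraction $k^{-y}$ of the entries have rarity at least $y$.

An *immersion* is a graph $T$ with a homomorphism to $G$ that is injective on the neighbors of each vertex. A labeling $x$ of $T$ maps it into $\hat G$. Let $Y(T,x)$ be the total rarity of its edges, counted with multiplicity.

**Proposition 4.1** *For each $L$ there is a quantity $\eta=o(1)$, depending only on the potentials, such that:*

*(a) every subgraph $H$ of $\hat G$ with at most $L$ vertices has total rarity $Y(H)\le|V(H)|+\eta$;*

*(b) every labeling $x$ of an immersion $T$ with at most $L$ vertices has $Y(T,x)\le|V(T)|+L\eta$.*

In particular, every entry has rarity at most $2+o(1)$.

### 4.2. Lower bounds

Fix exponents $y_e>0$. Call an entry of $g_e$ *good* if it lies in the upper Gaussian tail of probability $k^{-y_e}$. Its value is then at least $\beta(\sqrt{y_e}-o(1))$. A labeling is good if all its entries are good.

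Let $T$ be a simple graph with a homomorphism to $G$, so that its edges inherit exponents. For $U\subseteq V(T)$, define

$$\delta(U)=|U|-y(E_T[U]).$$

This function is submodular. A set $A$ of *roots* is *safe* in $T$ if $\delta(U)>\delta(A)$ whenever $A\subsetneq U\subseteq V(T)$.

**Proposition 4.2** *Suppose $A$ is safe in $T$, and no non-root is adjacent to two roots lying over the same variable. Then, uniformly over labelings of $A$, there are*

$$(1+o(1))\,k^{\delta(V(T))-\delta(A)}$$

*extensions to $T$ in which every edge not inside $A$ is good and no non-root shares its image in $\hat G$ with another vertex.*

Proposition 4.1(a), together with Proposition 4.2 for $A=\emptyset$, recovers the known limit

$$\mathrm{MAP}/\beta\to\max\Big\{\sum_e\sqrt{y_e}:\ y\ge0,\ y(E[S])\le|S|\ \text{ for all }S\Big\}.\tag{M}$$

For the lower bound, scale a maximizer by $1-\epsilon$.

The next proposition turns a combinatorial condition into a feasible point of a stronger relaxation.

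**Proposition 4.3** *Let $\mathcal K$ be a family of subsets of $V$ that contains $\emptyset$ and is closed under intersection. Suppose $A$ is safe in $G[B]$ whenever $A\subseteq B$ belong to $\mathcal K$. If every member of $\mathcal S$ lies in a member of $\mathcal K$, then*

$$\mathrm{LP}(\mathcal S)/\beta\ge\sum_e\sqrt{y_e}-o(1).$$

*If $\mathcal S$ consists of all sets of at most $r$ vertices, the same bound holds for $\mathrm{SDP}_r$.*

## 5. Limiting values

### 5.1. Dual decomposition

Energy and entropy are comparable at temperatures $\mu=\tau\sqrt{2/\ln k}$, with $\tau\ge0$ fixed. For each slave, define

$$F_c(\tau)=\max\Big\{\sum_{e\in E_c}(w_{ce}\sqrt{y_e}-\tau y_e):\ y\ge0,\ y(E_c[S])\le|S|-1\Big\}.\tag{F}$$

Here $S$ ranges over the connected subsets of the slave with at least two vertices. These constraints describe its forest polytope. They allow one unit less than those in (M), because a variable with a uniform marginal cannot spend its choice of label on finding rare entries.

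Choose optimal Lagrange multipliers $\lambda_{c,S}$ for (F). A *piece* is a pair $P=(c,S)$ with $\lambda_P>0$, viewed as the graph $(S,E_c[S])$.

A *linking* assigns flows $f(P,i,P')\ge0$ from one piece to another through a common vertex $i$. Flow is allowed only if the pieces have no common edge at $i$. For every $P$ and $i$ we require

$$\sum_{j,P'}f(P,j,P')\le\lambda_P,\qquad \sum_{P'}\big[f(P,i,P')+f(P',i,P)\big]\le\lambda_P.$$

The *deficit* of the linking is $D=\sum_P\lambda_P-\sum f$.

**Proposition 5.1** *For every graph, decomposition and $\tau\ge0$, and every linking of deficit $D$,*

$$\sum_cF_c(\tau)-o(1)\ \le\ m^\star_\mu/\beta\ \le\ \sum_cF_c(\tau)+D+o(1).$$

A linking of deficit zero therefore identifies the limit. For example, take tree slaves at $\tau=0$ on a graph of minimum degree at least two. We may take the pieces to be single edges, with multipliers $w_{ce}/2$. Between pieces on distinct edges at $i$, send $w_{ce}w_{c'e'}/(4(\deg i-1))$ in each direction. The deficit is zero, so $m_0^\star/\beta\to|E|$.

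### 5.2. Complete graphs

**Proposition 5.2** *On the complete graph with $n$ vertices, for $2\le r\le n$, the gaps of $\mathrm{SA}_r$ and $\mathrm{SDP}_r$ both converge to*

$$\sqrt{\max\Big\{1,\ \frac{n-1}{2r-2}\Big\}}.$$

The gap thus first closes at level $\lceil(n+1)/2\rceil$, although a junction tree needs a table on all $n$ variables.

## 6. The grid benchmark

Let $G_n$ be the $n\times n$ grid. A vertex set $S$ meets at least $2\sqrt{|S|}$ rows and columns in total, so

$$|E[S]|\le2|S|-2\sqrt{|S|}.\tag{1}$$

Hence the constant vector $y=|V|/|E|$ is feasible in (M). It is optimal by concavity, and $\mathrm{MAP}/\beta\to\sqrt{|V||E|}$. For large $n$, this is $1/\sqrt2$ per edge. A *limiting gap* on the grid is taken as $k\to\infty$ and then $n\to\infty$. Bounds on it apply to both the upper and lower limits.

### 6.1. Face slaves

**Proposition 6.1** *For $n\ge4$, decompose $G_n$ into its faces, with weight $1/2$ on shared edges and weight $1$ on boundary edges. Then*

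$$m_0^\star/\beta\to\sqrt3\,(n-3)^2+4\big(1+\sqrt{3/2}\big)(n-3)+8+2\sqrt2.$$

Setting $n=30$ gives the value quoted in the introduction.

More generally, let the slaves be all translates of finitely many weighted shapes, apart from $O(n)$ slaves of bounded size near the boundary. Link each piece, through its lexicographically last vertex, to the translate whose first vertex is that point. Only boundary pieces remain unlinked, so $D=O(n)$. Thus **(F) gives the exact value per variable of every translation-invariant decomposition, at every $\tau$.**

For $a\times a$ windows with equal weights, (1) shows that the constant vector $y=(a+1)/(2a)$ is optimal at $\tau=0$. The limiting gap is $\sqrt{1+1/a}$.

For an inner face, put $\tau_c=1/(2\sqrt3)$. Solving (F) gives

$$F_c(\tau)=\begin{cases}\sqrt3-3\tau,&\tau\le\tau_c,\\ 1/(4\tau),&\tau\ge\tau_c.\end{cases}$$

Let $q$ maximize (P) at some $\tau<\tau_c$. Write its objective divided by $\beta$ as $\mathcal E-\tau\mathcal R$, where $\mathcal E$ is the unsmoothed part. Proposition 5.1, applied at $\tau$ and at $\tau_c$, gives

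$$\mathcal E-\tau\mathcal R\ge(\sqrt3-3\tau)n^2-O(n),\qquad \mathcal E-\tau_c\mathcal R\le(\sqrt3-3\tau_c)n^2+O(n).$$

Eliminating $\mathcal R$ yields $\mathcal E\ge\sqrt3\,n^2-O(n)$. So the smoothed marginals are asymptotically optimal for the unsmoothed relaxation whenever $\mu$ is a fixed fraction below $1/\sqrt{6\ln k}$. This conclusion concerns the marginals. It does not bound $m_0$ at the smoothed minimizer.

### 6.2. Tighter relaxations

Suppose first that faces also agree on edges. Proposition 4.3 applies for any constant $y<2/3$, with $\mathcal K$ consisting of the empty set, vertices, edges and faces. Conversely, the face distributions can be glued along any $2\times n$ ladder. Averaging Proposition 4.1 over all ladders bounds the mean rarity by $2/3+O(1/n)+o(1)$. By concavity, the limiting gap is $\sqrt{4/3}$.

For $\mathrm{SDP}_2$, take $\mathcal K$ to be all sets of at most two vertices and any $y<1$. Its limiting value equals that of tree slaves, which bound it from above.

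We now allow arbitrary slaves of bounded treewidth.

**Proposition 6.2** *Let $r\ge2$. Every sequence of decompositions of $G_n$ into slaves of treewidth less than $r$ has limiting gap at least $\sqrt{2r/(2r-1)}$. Strips of width $r-1$ have limiting gap at most $\sqrt{(2r-2)/(2r-3)}$.*

The lower bound places no restriction on the number, size or weights of the slaves. The hierarchy halves this error.

**Proposition 6.3** *On the grid, the limiting gaps of $\mathrm{SA}_r$ and $\mathrm{SDP}_r$ are at least $\sqrt{4r/(4r-1)}$. For large $r$, they are at most $\sqrt{2\ell/(2\ell-1)}$ for some $\ell=2r-O(\sqrt r)$. In particular, both are*

$$1+\frac1{8r}+O(r^{-3/2}).$$

## 7. Discussion

With many labels, a decomposition is tight to the extent that its slaves contain dense subgraphs. The forest polytope makes this precise, and lets decompositions be compared before any potentials are drawn. At leading order, agreement on larger sets improves the bound. Sum-of-squares constraints do not change the constants found here, on either grids or complete graphs.

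The results are asymptotic. The error in Proposition 4.1 is of order $\ln\ln k/\ln k$, so our limits are not numerical predictions for the seven labels used by Jojic et al. For irregular decompositions with no linking of deficit zero, Proposition 5.1 gives only an interval. We also have not determined the second-order term in Proposition 6.3.

## A. Proofs of Propositions

**Proof of Proposition 4.1.** Put $\theta=1-1/\ln k$. Each entry satisfies

$$\mathbb E\,k^{\theta Y}\le\mathbb E\,e^{\theta g^2/2}=\sqrt{\ln k}.\tag{2}$$

Let $\eta$ be the largest value of $Y(H)-|V(H)|$ over the subgraphs in (a), including the empty one. There are $O(k^v)$ subgraphs on $v\le L$ vertices, and $k^{(1-\theta)v}=e^v$. By independence, $\mathbb E\,k^{\theta\eta}=O((\ln k)^{L^2})$. Jensen's inequality gives $\mathbb E\eta=O(\ln\ln k/\ln k)$, proving (a).

For (b), count the preimages in $T$ of each vertex and edge of $\hat G$. By local injectivity, an edge has no more preimages than either endpoint. So the vertices and edges with at least $j$ preimages form a subgraph $H_j$. Sum (a) over $H_1,\dots,H_L$. ∎

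**Proof of Proposition 4.2.** Fix the root labels and put $M=k^{\delta(V(T))-\delta(A)}$. The count is $X=\sum_xI_x$, where $x$ ranges over extensions satisfying the distinctness condition and $I_x$ indicates goodness. The relevant edges of one extension use distinct entries, so $\mathbb EX=(1+O(1/k))M$.

Let $\gamma>0$ be the least value of $\delta(U)-\delta(A)$ over $U\supsetneq A$. Expand $\mathbb E(X-\mathbb EX)^{2p}$ over tuples of extensions. A term vanishes unless each extension shares a non-root image with another. Since the indicators are products of independent Bernoulli variables, each term is at most $2^{2p}\,\mathbb E\prod I_x$ in absolute value.

A nonvanishing tuple can be ordered so that at least $p$ extensions overlap an earlier one. Suppose an extension reuses earlier images exactly on the non-root set $W$. There are $O(1)$ choices for those images, and all its edges not inside $A\cup W$ use fresh entries. Summing over it contributes $O(k^{\delta(V(T))-\delta(A\cup W)})$, which is $O(Mk^{-\gamma})$ when $W\ne\emptyset$. Therefore

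$$\mathbb E(X-\mathbb EX)^{2p}=O(M^{2p}k^{-\gamma p}).$$

A deviation of $Mk^{-\gamma/4}$ has probability $O(k^{-\gamma p/2})$. Take $p>2|A|/\gamma$ and a union bound over the root labels. ∎

**Proof of Proposition 4.3.**

*Step 1: approximate marginals.* For $A\in\mathcal K$, let $p_A$ be uniform on the good labelings of $G[A]$. By Proposition 4.2, if $A\subseteq B$ belong to $\mathcal K$, the $A$-marginal of $p_B$ is pointwise $(1+o(1))p_A$.

For $S\in\mathcal S$, let $\bar S$ be the smallest member of $\mathcal K$ containing it, and let $p_S$ be the marginal of $p_{\bar S}$. These distributions are approximately consistent in the same pointwise sense.

*Step 2: approximate independence.* Let $A,B\subseteq U$ all belong to $\mathcal K$, and put $I=A\cap B$. We claim that

$$|\mathbb E_{p_U}f(x_A)h(x_B)|\le o(1)\,\|f\|_{p_A}\|h\|_{p_B}\quad\text{if }\ \mathbb E_{p_A}[f\mid x_I]=0.\tag{3}$$

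Define a Markov kernel $\Pi$ on good labelings of $A$ as follows. Extend to $U$ according to $p_U$, retain $B$, extend again, and retain $A$.

To study $\Pi^L$, glue $2L$ copies of $G[U]$ in a chain, alternately along $B$ and $A$, starting with $B$. Call the result $T$. Its root set $R$ consists of $A$ in the first and last copies, so $\delta(R)=2\delta(A)-\delta(I)$. Every non-root lies in at most two consecutive copies.

We show that $R$ is safe when $L$ is a large constant. Let $W$ be a nonempty set of non-roots, and let $W_j$ be its vertices that first appear in copy $j$. Assign each edge inside $R\cup W$, but not inside $R$, to the first copy containing it. Set aside the edges touching the last copy of $A\setminus I$.

The remaining edges assigned to copy $j$ lie in the extension of its copy of $A$ or $B$ by $W_j$. If $W_j\ne\emptyset$, safety in $G[U]$ bounds their total exponent by $|W_j|-\gamma$, for a fixed $\gamma>0$. There are two cases.

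- If $W$ meets every copy, at least $L$ sets $W_j$ are nonempty. Then $\delta(R\cup W)-\delta(R)\ge L\gamma-y(E[U])>0$.
- If $W$ misses a copy, it splits into a left and a right part with no edges between them. The left part touches no edge that was set aside, so its contribution is positive if it is nonempty. The same holds for the right part, by reversing the chain.

Now apply Proposition 4.2 to good root labelings $x,x'$ that agree on $I$. Each extension is a trajectory from $x$ to $x'$, of probability

$$(1+o(1))\,k^{-L(2\delta(U)-\delta(A)-\delta(B))}.$$

Since $\delta(V(T))=2L\delta(U)-L\delta(B)-(L-1)\delta(A)$, we obtain

$$\Pi^L(x,x')\ge(1-o(1))\,k^{\delta(I)-\delta(A)}=(1-o(1))\,p_U(x'\mid x_I).$$

So $\Pi^L$ is a mixture of conditional resampling given $x_I$ and, with weight $o(1)$, another kernel preserving the $A$-marginal of $p_U$. It has norm $o(1)$ on functions of conditional mean zero. Moreover, $\Pi=C^*C$, where $C$ is conditional expectation given $x_B$. Hence $C$ also has norm $o(1)$ on these functions. By Step 1, replacing the marginals of $p_U$ with $p_A$ and $p_B$ adds only $o(1)$ errors. This proves (3).

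*Step 3: approximate positivity.* Let $H_A\subseteq L^2(p_A)$ be the orthogonal complement of all functions of $x_{A'}$, for $A'\subsetneq A$ in $\mathcal K$. By induction, any function $f_S$ can be written on good labelings of $\bar S$ as

$$f_S=\sum_{A\in\mathcal K,\ A\subseteq\bar S}h_{S,A},\qquad h_{S,A}\in H_A.$$

By (3), components with different sets $A$ inside a common member of $\mathcal K$ have correlation $o(1)$. In particular, $\sum_A\|h_{S,A}\|^2\le(1+o(1))\|f_S\|^2$. In the case of $\mathrm{SDP}_r$, summing over $|S|,|S'|\le r/2$ gives

$$\sum_{S,S'}\mathbb E_{p_{S\cup S'}}f_Sf_{S'}\ge\sum_A\Big\|\sum_Sh_{S,A}\Big\|_{p_A}^2-o(1)\sum_S\|f_S\|_{p_S}^2.\tag{4}$$

*Step 4: exact feasibility.* Extend $p_S$ to a distribution $\pi_S$ on $[k]^V$ by adding independent uniform labels. Let $\pi$ be the average of these distributions over $S\in\mathcal S$. Let $N_i$ act on measures by resampling coordinate $i$ uniformly. Define a signed measure of total mass one by

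$$\rho=\sum_{S\in\mathcal S}\ \prod_{i\in S}(\mathrm{Id}-N_i)\,\pi_S.$$

Only terms with $S\subseteq R$ contribute to the marginal on $R\in\mathcal S$. Expand their products, apply Step 1, and use inclusion–exclusion. This gives

$$\big|\,\rho|_R-p_R\,\big|\le o(1)\,\pi|_R\quad\text{pointwise}.\tag{5}$$

For fixed $\epsilon>0$ and large $k$, the marginals of $\rho'=(1-\epsilon)\rho+\epsilon\pi$ on $\mathcal S$ are therefore nonnegative. They are exactly consistent. Since $\max|g|=O(\beta)$, their objective is at least $\beta(\sum_e\sqrt{y_e}-O(\epsilon)-o(1))$.

It remains to check the sum-of-squares constraints. Let $f$ be a sum of functions of at most $r/2$ variables. Its expansion under the uniform measure $u$ is

$$f=\sum_{|S|\le r/2}f_S,\qquad f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E_u[f\mid x_{S'}].$$

By Step 1 and Jensen's inequality,

$$\mathbb E_{\pi_R}\big(\mathbb E_u[f\mid x_{S'}]\big)^2\le(1+o(1))\,\mathbb E_{\pi_{R\cap S'}}f^2.$$

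Thus $\sum_S\mathbb E_\pi f_S^2=O(\mathbb E_\pi f^2)$. Also, $p_S\le O(1)\,\pi|_S$. Now (4) and (5) give $\rho(f^2)\ge-o(1)\,\mathbb E_\pi f^2$, uniformly in $f$. Hence $\rho'(f^2)\ge0$ for large $k$. Let $\epsilon\to0$. ∎

**Proof of Proposition 5.1.**

*Lower bound.* The maximizer in (F) has positive coordinates. Scale it by $1-\epsilon$ and call the result $y$. Every single vertex is then safe in the slave. By Proposition 4.2, the uniform distribution $p$ on good labelings has marginals $p_i=(1+o(1))/k$ and entropy $(|V_c|-y(E_c)+o(1))\ln k$.

Choose $\alpha=o(1)$, positive, so that each $u_i=(1/k-(1-\alpha)p_i)/\alpha$ is nonnegative. Then

$$q_c=(1-\alpha)p+\alpha\bigotimes_iu_i$$

has exactly uniform marginals. Its energy differs from that of $p$ by $o(\beta)$, and its entropy is at least $(1-\alpha)H(p)$. Do this for every slave, substitute in (P), and let $\epsilon\to0$.

*Upper bound.* For a feasible $q$, put $\bar y^c_e=\mathbb E_{q_c}Y_e$. The Gibbs variational inequality gives

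$$\mathrm{KL}(q_c\|u)\ge\theta\ln k\cdot\bar y^c(E_c)-\ln\mathbb E_u k^{\theta Y(E_c)}.$$

By (2), the last logarithm is $o(\ln k)$. For a piece $P=(c,S)$, define its excess as $X_P=\bar y^c(E_c[S])-(|S|-1)$. Jensen's inequality and Lagrangian duality for (F) show that the objective of $q$, divided by $\beta$, is at most

$$\sum_{c,e}\big(w_{ce}\sqrt{\bar y^c_e}-\tau\bar y^c_e\big)+o(1)\le\sum_cF_c(\tau)+\sum_P\lambda_PX_P+o(1).$$

We must show that $\sum_P\lambda_PX_P\le D+o(1)$.

Suppose copies of pieces are glued into a tree by allowed links, with each vertex of each copy used at most once. The result is an immersion with $1+\sum(|S|-1)$ vertices. Because the single-variable marginals agree, it has a random labeling in which each copy follows its own $q_c$. By Proposition 4.1(b), its total excess is at most $1+o(1)$.

Suppose instead that the links form a connected graph with one cycle. Cut a link on the cycle, take $J$ copies of the resulting tree, and restore that link from each copy to the next. The previous bound shows that the original total excess is at most $1/J+o(1)$.

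Now take $\lceil M\lambda_P\rceil$ copies of each piece and $\lfloor Mf(P,i,P')\rfloor$ links of each type. Assign outgoing links to distinct copies. Then assign incoming links to copies whose relevant vertex is still unused. The two linking constraints make both assignments possible.

Every copy has at most one outgoing link. Each component therefore either has exactly one cycle, or is a tree with exactly one copy lacking an outgoing link. There are $MD+O(1)$ such copies. All excesses are bounded, so summing over components gives

$$\sum_P\lambda_PX_P\le D+O(1/M)+O(1/J)+o(1).$$

Let $k$ tend to infinity, and then $M$ and $J$. ∎

**Proof of Proposition 5.2.** By (M), $\mathrm{MAP}/(\beta|E|)\to\sqrt{2/(n-1)}$. Proposition 4.3 applies to all sets of at most $r$ vertices with any constant $y<1/(r-1)$, since an added vertex brings at most $r-1$ edges. Put $d=\min\{r-1,(n-1)/2\}$. Together these facts give $\mathrm{SDP}_r/(\beta|E|)\ge d^{-1/2}-o(1)$.

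For the upper bound, form a graph $T$ on $\{1,\dots,L\}$ by joining integers at distance at most $\lfloor d\rfloor$. If $d$ is not an integer, then $n$ is even and $n/2\le r-1$. In that case, also join $j$ to $j+n/2$ whenever $\lfloor2j/n\rfloor$ is even. Reduction modulo $n$ makes $T$ an immersion with $dL-O(1)$ edges.

Given a feasible point of $\mathrm{SA}_r$, label the vertices in order, conditioning on the preceding $r-1$ labels. Every edge receives its prescribed distribution. Apply Proposition 4.1(b) and average over permutations of the variables. The mean rarity is at most $1/d+O(1/L)+o(1)$. Jensen's inequality and $L\to\infty$ finish the proof. ∎

**Proof of Proposition 6.1.** For a face, the constraints in (F) reduce to $y_e\le1$ and $\sum_ey_e\le3$. The following solutions satisfy complementary slackness and $w_e/(2\sqrt{y_e})=\sum_{P\ni e}\lambda_P$, so they are optimal. Boundary edges are listed first.

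| Face | $y$ | $F_c(0)$ | Face multiplier | Multiplier of each boundary edge |
|---|---|---|---|---|
| Inner | $(\frac34,\frac34,\frac34,\frac34)$ | $\sqrt3$ | $\frac1{2\sqrt3}\approx0.289$ | none |
| Side | $(1,\frac23,\frac23,\frac23)$ | $1+\sqrt{3/2}$ | $\frac{\sqrt6}8\approx0.306$ | $\frac12-\frac{\sqrt6}8\approx0.194$ |
| Corner | $(1,1,\frac12,\frac12)$ | $2+1/\sqrt2$ | $\frac{\sqrt2}4\approx0.354$ | $\frac12-\frac{\sqrt2}4\approx0.146$ |

There are $(n-3)^2$, $4(n-3)$ and $4$ faces of these kinds, which gives the stated sum. It remains to find a linking of deficit zero. We use three types of pairs:

1. two faces that meet in a single vertex;
2. at a boundary vertex of degree three, a boundary edge and the face not containing it;
3. the two boundary edges at a corner of the grid.

Each vertex of a piece is used by at most one pair. So it suffices that the two flows across each pair sum to at most the smaller multiplier.

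Inner faces and edge pieces divide their multipliers equally among their four and two pairs, respectively. A side face sends $0.14$ through each of its two type 1 pairs. A corner face sends $0.2$ through its one type 1 pair, which leads to an inner face. Side and corner faces divide the remainder equally between their two type 2 pairs.

Every type 1 pair then carries at most $0.28$. In a type 2 pair, the edge uses half of its own multiplier. A side face adds less than $0.014$. A corner face adds less than $0.077$, and is paired only with edges of side faces. Both amounts fit in the remaining half. Type 3 pairs are exactly full. ∎

**Proof of Proposition 6.2.** Let $H$ be a nonempty subgraph of a slave, with vertex set $S$. Consider its maximal horizontal and vertical paths, allowing paths with one vertex. If there are $\sigma$ of them, then $|E(H)|=2|S|-\sigma$. Each vertex is the unique crossing of one horizontal and one vertical path.

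Root a tree decomposition of $H$ with bags of size at most $r$. The bags meeting a path form a subtree. Order the paths by decreasing depth of the top bags of these subtrees. If a path crosses a later one, its top bag meets that later path. The paths crossing it are disjoint, so it crosses at most $r$ later paths. The last two paths cross at most one later path in total. Hence $|S|\le r(\sigma-2)+1$, and

$$|E(H)|\le(2-1/r)(|S|-1).$$

The constant vector $y=r/(2r-1)$ is thus feasible in (F) for every slave. Proposition 5.1 gives the lower bound.

For the upper bound, take all horizontal and vertical strips of width $r-1$, with weight $1/(2r-3)$ on each edge. Put the leftover weight near the boundary on single-edge slaves. Evaluate the master at $\nu=0$. Each strip has vertex-to-edge ratio $(r-1)/(2r-3)+O(1/n)$, so Proposition 4.1(a) and Jensen's inequality give the claim. ∎

**Proof of Proposition 6.3.**

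*Lower bound.* Put $\ell=2r$ and give every edge the exponent $y=\ell/(2\ell-1)$. For a vertex set $X$, let $h(X)$ and $v(X)$ count its maximal horizontal and vertical runs. Then

$$\delta(X)=y\big(h(X)+v(X)-|X|/\ell\big).\tag{6}$$

This is the energy of an Ising droplet in an external field (Neves & Schonmann, 1991). We construct closures that stay below the critical droplet.

Call a set *small* if each of its connected components meets fewer than $\ell$ rows and fewer than $\ell$ columns. Let $\mathcal K$ consist of the small sets $A$ such that $\delta(A\cup W)>\delta(A)$ for every nonempty small $W$ disjoint from $A$.

By (6), $\emptyset\in\mathcal K$. The safety condition of Proposition 4.3 holds because subsets of small sets are small. To check closure under intersection, take $A,A'\in\mathcal K$ and a nonempty small $W$ disjoint from $A\cap A'$. Add $W\cap A$ to $A\cap A'$, and then add $W\setminus A$. By submodularity, the two increments of $\delta$ are at least the corresponding increments over $A'$ and over $A$. Their sum is positive.

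Next, for every rectangle $Q$ and small set $A$,

$$\delta(Q\cup A)\ge\delta(Q).\tag{7}$$

Indeed, each vertex of $A\setminus Q$ lies in a row or column missing $Q$. Its run in that row or column is new and has length less than $\ell$. So $h+v$ increases by at least $|A\setminus Q|/\ell$.

Now start from any set $A$ of at most $r$ vertices. It is small, and $\delta(A)<y\ell$. While $A\notin\mathcal K$, add a nonempty small set $W$ that does not increase $\delta$. The increments of its components add, so we may take $W$ connected.

We claim that $X=A\cup W$ is still small. Otherwise its component containing $W$ meets, say, at least $\ell$ columns. Let $Q$ consist of $\ell$ consecutive such columns containing $W$. Since $X\cup Q=A\cup Q$, submodularity and (7) give $\delta(X)\ge\delta(X\cap Q)$. But $X\cap Q$ has at least $\ell$ vertical runs, and its horizontal runs have length at most $\ell$. By (6), $\delta(X\cap Q)\ge y\ell$, a contradiction.

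The process therefore ends at a member of $\mathcal K$. Proposition 4.3 gives $\mathrm{SDP}_r/(\beta|E|)\ge\sqrt y-o(1)$, which is the claimed bound.

*Upper bound.* Set

$$s=\lfloor\sqrt r\rfloor,\qquad t=\Big\lfloor\frac{r-18s-10}{s+1}\Big\rfloor,\qquad K=9s+2,\qquad\kappa=\frac1{12s+2}.$$

Now let $\ell=2st+1=2r-O(\sqrt r)$ and $y=\ell/(2\ell-1)$.

A *band* is a grid with two rows and columns $0,\dots,\ell-1$. Mark the first row at even columns, and the second row at multiples of $2s$. There are $(s+1)t+2$ marks. The unmarked vertices have degree three in the band, and induce trees with $3s-1$ vertices each. Any set $Z$ of them therefore touches at least $(2+\frac1{3s})|Z|$ edges of the band. Equivalently,

$$|Z|\le(\tfrac12-\kappa)\cdot\#\{\text{band edges touching }Z\}.\tag{8}$$

A *slab* is a $(K+2)\times\ell$ subgrid. Stack $J+1$ slabs inside $G_n$ so that consecutive slabs overlap in a band.

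Given a feasible point $q$ of $\mathrm{SA}_r$, we sample a separate labeling of each slab. Sweep the slab from left to right, retaining two adjacent columns, the incoming marks to their right, and the outgoing marks to their left. This uses at most

$$(s+1)t+2+2(K+2)\le r$$

variables. At each step, sample the new variables from $q$ conditionally on the retained ones. Between slabs, retain only the marks. Within each slab, every edge has its prescribed distribution. Consecutive slabs agree on the marks, but may disagree elsewhere in their common band.

For a subgraph $H$ of $\hat G$, put $\Gamma(H)=|V(H)|-Y(H)$. Let $H_j$ be the image of slab $j$, and let $B_j\subseteq H_j$ be the image of its outgoing band. Apply (8) to the set where slabs $j$ and $j+1$ disagree. This gives

$$\Gamma(B_j)-\Gamma(H_j\cap H_{j+1})\le\sum_{e\in B_j}(\tfrac12-\kappa-Y_e)_+.$$

Nonconsecutive slabs are disjoint. Proposition 4.1(a) and inclusion–exclusion therefore yield

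$$-o(1)\le\Gamma\Big(\bigcup_jH_j\Big)\le(K+2)\ell+\sum_{j=1}^J\Big[\Gamma(H_j)-\Gamma(B_j)+\sum_{e\in B_j}(\tfrac12-\kappa-Y_e)_+\Big].$$

A slab has $K\ell$ vertices and $K(2\ell-1)$ edges beyond its outgoing band. The band has $3\ell-2\le\frac32(2\ell-1)$ edges.

Average over all positions and both orientations of the stack. Let $Y$ now denote the rarity of a uniformly random grid edge, labeled according to $q$. Since rarities are bounded, we obtain

$$\mathbb EY\le y+\frac3{2K}\,\mathbb E(\tfrac12-\kappa-Y)_++\xi,\tag{9}$$

where $\xi=O(1/J)+O_{r,J}(1/n)+o(1)$.

The strict concavity of the square root absorbs the middle term. If $u=\frac12-Y\ge\kappa$, then $K\ge3/(4\kappa)$ and $y\ge\frac12$ give

$$\frac3{2K}(u-\kappa)\le\frac3{2K}\cdot\frac{u^2}{4\kappa}\le\frac{u^2}2\le(\sqrt y-\sqrt Y)^2.$$

Together with (9), this shows that

$$2\sqrt y\ \mathbb E\sqrt Y=y+\mathbb EY-\mathbb E(\sqrt y-\sqrt Y)^2\le2y+\xi.$$

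The objective of $q$ is at most $\beta|E|\,\mathbb E\sqrt Y$. Let $k$, then $n$, then $J$ tend to infinity. The limiting gap is at most $\sqrt{2y}=\sqrt{2\ell/(2\ell-1)}$. ∎
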